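# Optimal estimation of the weights in the weighted $L_2$-norm test for high-dimensional mean vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted $L_2$-norm test of Li, Niu, Hong and Bai compares several $p$-dimensional mean vectors through a matrix $W=B+\alpha\alpha^\top$ fixed in advance. We ask how many observations are needed to learn the most efficient weights when nothing is known about the covariance matrices. For the nonnegative diagonal part $B$, this is possible if and only if $p=o(n^2)$. We determine the minimax loss of efficiency up to constants. It has three phases, $p/n$, $p^{1/4}/\sqrt n$ and $p/n^2$, with transitions at $p=n^{2/3}$ and $p=n^2$. The upper bound needs only fourth moments and allows unequal covariance matrices. It yields a test with the same asymptotic size and local power as the oracle test. In contrast, learning a free vector $\alpha$, or diagonal weights of both signs, requires $p=o(n)$.

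## 1. Introduction

Studies that record thousands of variables on a few dozen subjects are now routine. In such data the sample covariance matrix is singular, so the optimal weighting of the variables used by Hotelling's $T^2$ test is unavailable. It is then natural to ask which weightings can still be learned.

Let $x_{i1},\dots,x_{in_i}$, $i=1,\dots,k$, be independent random samples from $p$-dimensional populations with means $\mu_i$ and covariance matrices $\Sigma_i$. Put $n=\sum_i n_i$. We consider
$$\mathrm H_0:\mu_1=\cdots=\mu_k\quad\text{versus}\quad \mathrm H_1:\text{not }\mathrm H_0 .$$
Bai and Saranadasa (1996), Chen and Qin (2010) and Hu et al. (2017) base their tests on the unweighted Euclidean distance. Following Jiang et al. (2024), Li et al. (2024) insert a weight matrix $W=B+\alpha\alpha^\top$, where $B=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)$, and compute the asymptotic relative efficiency (ARE) of the resulting test. Their weights are chosen for convenience. The weights that maximize their efficiency formula depend on all entries of the unknown covariance matrices.

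Several data-driven weightings are available. Srivastava and Du (2008) divide by the sample variances, which ignores the correlations. Cai et al. (2014) use an estimated precision matrix, and Aoshima and Yata (2018) remove a few strong spikes. Both approaches need structural assumptions. Li et al. (2020) choose a ridge parameter to maximize average local power when $p$ is proportional to $n$, and we use a criterion of the same kind. Wang (2026a) studies the cost of learning a signal direction when the covariance shape is known or diagonal. Wang (2026b) shows that an estimated ridge weight improves power under a common spike.

The closest formulation is that of Gretton et al. (2012), who choose a nonnegative combination of $N$ kernels by a quadratic program. There the signal is estimated as well, and the convergence bound of Liu et al. (2020) does not reach $N\ge n$. Similar weights, built from squared correlations, are used in genetics (Speed et al., 2012). To our knowledge, no earlier result attains the best of $p\gg n$ free weights under arbitrary covariance, or identifies when this is possible.

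In this paper we settle that question. Define
$$\psi(n,p)=\begin{cases}p/n,& p\le n^{2/3},\\ p^{1/4}/\sqrt n,& n^{2/3}\le p\le n^2,\\ p/n^2,& p\ge n^2.\end{cases}$$
Let $\mathcal E$ be the largest expected squared ARE, relative to the best nonnegative diagonal weights, that an estimator can guarantee over all covariance matrices. We prove that
$$1/\mathcal E-1\asymp\psi(n,p),$$
with no logarithmic gap. The upper bound holds for nonnegative combinations of any $N$ positive semidefinite matrices, with $N$ in place of $p$. It is thus an optimal rate of aggregation in the spirit of Tsybakov (2003). Kong and Valiant (2018) showed that about $\sqrt p$ observations can suffice to estimate the *value* of a $p$-dimensional least squares problem. In our problem they suffice to find a *solution*.

We use the following notation. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{S_q}$ is the Schatten $q$-norm. We write $\circ$ for the entrywise product, $\mathbf 1$ for the vector of ones and $\mathbf e_j$ for the unit vectors. Inequalities between vectors are entrywise, and $|b|=\sum_jb_j$ for $b\ge0$. As usual, $\operatorname{tr}(A)^2$ means $\operatorname{tr}(A^2)$. Positive constants $c,C$ may change from line to line.

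Section 2.1 constructs the estimator, Section 2.2 states its optimality, and Section 2.3 treats the resulting test. Section 3 gives examples and Section 4 concludes. The proofs are in Appendix A.

## 2. Methodology and main results

### 2.1. The estimated weights and their efficiency

For a symmetric matrix $W$, the statistic of Li et al. (2024) is
$$T_n(W)=\sum_{i}\frac{k-1}{n_i(n_i-1)}\sum_{s\ne t}x_{is}^\top Wx_{it}-\sum_{i<l}\frac2{n_in_l}\sum_{s,t}x_{is}^\top Wx_{lt}.$$
Its mean is $\operatorname{tr}(W\Theta_\mu)$, where $\Theta_\mu=\sum_{i<l}(\mu_i-\mu_l)(\mu_i-\mu_l)^\top$. Its null variance is
$$\sum_i\frac{2(k-1)^2}{n_i(n_i-1)}\operatorname{tr}(W\Sigma_i)^2+\sum_{i<l}\frac4{n_in_l}\operatorname{tr}(W\Sigma_iW\Sigma_l).\tag{2.1}$$
Let $\sigma^2(W)$ be (2.1) with $n_i^2$ in place of $n_i(n_i-1)$. All the traces are nonnegative, so the two expressions differ by a factor $1+O(1/\min_in_i)$.

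We describe the alternatives of interest by a known positive semidefinite matrix $\Theta$, proportional to the average of $\Theta_\mu$ over those alternatives. For diagonal weights only the diagonal of $\Theta$ matters. Hence $\Theta=I_p$ covers every family of alternatives that treats the coordinates alike. Given a class $\mathcal W$ of weights, put
$$\operatorname{eff}(W)=\frac{\operatorname{tr}(W\Theta)}{\sigma(W)},\qquad \operatorname{ARE}(W)=\frac{\operatorname{eff}(W)}{\operatorname{eff}(W^*)},$$
where the oracle $W^*$ maximizes $\operatorname{eff}$ over $\mathcal W$. We set $\operatorname{eff}(W)=0$ when $\operatorname{tr}(W\Theta)\le0$. We impose the following assumptions.

**Assumption A:** For some $\kappa\ge3$, $\mathbb E\{u^\top(x_{i1}-\mu_i)\}^4\le\kappa(u^\top\Sigma_iu)^2$ for all $u$ and $i$.

**Assumption B:** $k\ge2$ is fixed, and $\min_in_i\ge\max(2,c_0n)$ for a constant $c_0>0$.

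**Assumption C:** $\mathcal W=\{W_b=\sum_{j=1}^Nb_jA_j:b\ge0\}$, where the $A_j$ are known positive semidefinite matrices with $\operatorname{tr}(A_j\Theta)=1$ and $\sigma(A_j)>0$.

**Remark 2.1.** Assumption A holds in the factor model of Li et al. (2024) when the fourth moments are bounded. The condition $\operatorname{tr}(A_j\Theta)=1$ is a normalization. By the *diagonal class* we mean $N=p$, $A_j=\mathbf e_j\mathbf e_j^\top$ and $\Theta=I_p$. No condition is placed on the eigenvalues or the sparsity of the $\Sigma_i$.

For $t\le\min_in_i/2$, let $y_t\in\mathbb R^{kp}$ stack the vectors $(x_{i,2t-1}-x_{i,2t})/\sqrt{2n_i}$. The $y_t$ are i.i.d. and centered, whatever the means are. Their covariance matrix is $\Omega=\operatorname{diag}(\Sigma_1/n_1,\dots,\Sigma_k/n_k)$. With $\widetilde W=\sqrt2\,(kI_k-\mathbf 1\mathbf 1^\top)\otimes W$, we have $\sigma^2(W)=\operatorname{tr}(\widetilde W\Omega)^2$. Therefore
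$$\sigma^2(W_b)=\|b\|_H^2:=b^\top Hb,\qquad H_{jj'}=\operatorname{tr}(\widetilde A_j\Omega\widetilde A_{j'}\Omega)\ge0 .$$
The oracle is $W_{b^*}$, where $b^*$ maximizes $J(b)=2|b|-\|b\|_H^2$ over $b\ge0$.

A batch of $r\ge2$ of the $y_t$ gives the unbiased estimator
$$\hat H_{jj'}=\frac1{r(r-1)}\sum_{s\ne t}(y_s^\top\widetilde A_jy_t)(y_s^\top\widetilde A_{j'}y_t).$$
Given a current vector $b$ and a fresh batch, write $G_j=\max\{(\hat Hb)_j,0\}$. The next three procedures use only $y_1,\dots,y_m$.

**Procedure I.** Let $\check H$ be the average of $v_tv_t^\top$ over $t\le\lfloor m/2\rfloor$, where $v_t=(y_{2t-1}^\top\widetilde A_jy_{2t})_{j\le N}$. Maximize $2|b|-b^\top\check Hb$ over $b\ge0$.

**Procedure II.** Put $\epsilon=N^{1/4}m^{-1/2}$, $m_0=\lfloor m/4\rfloor$ and $R=\lceil1/\epsilon\rceil$. Give each of the following steps its own $m_0$ vectors.

1. *Scales.* Let $\hat h_j^2$ be the median of $\hat H_{jj}$ over $\lfloor\sqrt{m_0}\rfloor$ batches of size $\lfloor\sqrt{m_0}\rfloor$. Run Steps 2 and 3, reusing their data, for every $D$ such that $D\min_j\hat h_j^2$ is a power of $2$ in $[1/2,4N]$.

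2. *Starting value.* Set $b_j=b_j^0=\min(D/N,\hat h_j^{-2})$. For $a=\lceil\log_{16}N\rceil,\dots,1,0$, take a fresh batch of size $\lfloor2^{-a-1}m_0\rfloor$ and replace every $b_j$ by $b_j/(1+16^{-a}G_j)$. Call the result $b^1$.

3. *Main iteration.* Let $\ell(j)$ be the least integer $\ell\ge0$ with $256^\ell D\hat h_j^2\ge N$. Let $Z=\sum_\ell2^\ell$, summed over $0\le\ell\le\max_j\ell(j)$. Repeat the following $RZ$ times. Draw $\ell$ with probability $2^\ell/Z$, take a fresh batch of size $\lfloor4^{-\ell}m_0/(4R)\rfloor$, and update
$$b_j\leftarrow\frac{2b_j}{1+G_j}\qquad\text{for all $j$ with }\ell(j)=\ell .$$
The candidate for this $D$ is the average of the $RZ$ vectors at which the updates started. If the data run out, the candidate is $b^1$.

4. *Selection.* Using one batch of size $m_0$, choose the candidate that maximizes $|b|^2/b^\top\hat Hb$.

**Procedure III.** Let $C_1=C_1(\kappa)$ be the constant of Lemmas A2 and A3, and let $N_0=\max\{1,\lfloor m^2/(2C_1)^4\rfloor\}$. Split the $A_j$ into $\lceil N/N_0\rceil$ groups of size at most $N_0$. Apply Procedure II to one group chosen uniformly at random.

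A procedure that is undefined returns the first matrix available to it. Put $\psi_0=\min(N/m,\epsilon)$. If $C_1\psi_0\le1/2$, we define $\hat W_m$ by Procedure I when $N\le m^{2/3}$ and by Procedure II otherwise. If $C_1\psi_0>1/2$, we use Procedure III.

**Theorem 2.1.** *Under Assumptions A and C, for every $1\le m\le\min_in_i/2$,*
$$\mathbb E\operatorname{ARE}^2(\hat W_m)\ge\frac1{1+C\psi(m,N)},$$
*where $C$ depends only on $\kappa$. If Assumption B also holds, the choice $m=\lfloor\min_in_i/2\rfloor$ gives this bound with $\psi(n,N)$ and $C=C(\kappa,c_0)$.*

**Remark 2.2.** With exact gradients, multiplicative updates of this kind and their entropy analysis go back to Daube-Witherspoon and Muehllehner (1986) and Eggermont (1990); see also Lee and Seung (2001). Our contribution is their behaviour under U-statistic noise. A batch of size $r$ perturbs one update by a relative amount of order $\sqrt N/r$, where counting parameters would suggest $N/r$. Step 2 and the levels $\ell(j)$ serve to remove logarithmic factors.

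### 2.2. Optimality of the proposed estimator

In this subsection an estimator is any, possibly randomized, function of all $n$ observations with values in the class considered.

**Theorem 2.2.** *Consider the diagonal class with $p\ge2$. For every estimator $\hat B$ there is a positive definite $\Sigma$ such that, when all populations are $N(0,\Sigma)$,*
$$\mathbb E\operatorname{ARE}^2(\hat B)\le\frac1{1+c\,\psi(n,p)},$$
*where $c>0$ is an absolute constant.*

The matrices used in the proof contain a common factor and can be badly conditioned. The threshold $p=n^2$ does not depend on this.

**Corollary 2.1.** *Consider the diagonal class, and let $n\to\infty$ under Assumption B. Estimators with $\inf\mathbb E\operatorname{ARE}^2(\hat B)\to1$ exist if and only if $p=o(n^2)$. This holds when the infimum is over all populations satisfying Assumptions A and C with a fixed $\kappa$. It also holds when the infimum is only over normal populations with a common covariance matrix $I_p\preceq\Sigma\preceq7I_p$.*

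The next result shows that the form of the weights matters.

**Theorem 2.3.** *Let $p\ge2$, and consider either*

*(i) all real diagonal matrices, with $\Theta=I_p$, or*

*(ii) all matrices $B+\alpha\alpha^\top$ with $B$ nonnegative diagonal and $\alpha\in\mathbb R^p$, with $\Theta=\mathbf 1\mathbf 1^\top$.*

*For every estimator $\hat W$ there is a $\Sigma$ such that, when all populations are $N(0,\Sigma)$,*
$$\mathbb E\operatorname{ARE}^2(\hat W)\le1-c\min(p/n,1).$$

Thus the $p$ parameters $\omega_j^2$ cost about $\sqrt p$ observations, while the $p$ parameters $\alpha_j$ cost at least of order $p$. Part (ii) is a minimax form of the familiar loss from estimating a linear filter (Reed et al., 1974).

### 2.3. Size and power of the proposed test

Write $\hat W_m=W_{\hat b}$. Let $T_n'$ be the statistic $T_n$ computed without the first $2m$ observations of each sample. Let $\hat\sigma^2=\hat b^\top\hat H\hat b$, where $\hat H$ uses all $y_t$ with $t>m$. We reject $\mathrm H_0$ when
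$$\hat Z_n=T_n'(\hat W_m)/\hat\sigma\ge z_\vartheta,$$
where $z_\vartheta$ is the upper $\vartheta$ quantile of $N(0,1)$.

**Assumption D:** (i) $\max_i\|W^{*1/2}\Sigma_iW^{*1/2}\|=o\{n\sigma(W^*)\}$. (ii) The means are fixed, or random and independent of the errors $x_{it}-\mu_i$. There are $\tau_n\ge0$ with $\tau_n\operatorname{eff}(W^*)=O(1)$ such that
$$\operatorname{tr}(W\Theta_\mu)=\tau_n\operatorname{tr}(W\Theta)+o_P\{\sigma(W)\}$$
for every nonrandom sequence of nonzero $W\in\mathcal W$.

**Remark 2.3.** Part (i) implies the trace condition of Li et al. (2024) for the oracle weights. Under their factor model and sample size condition, their Theorem 2.1 applied to $W^{*1/2}x_{it}$ then gives
$$T_n(W^*)/\sigma(W^*)\xrightarrow{d}N(0,1)\quad\text{under }\mathrm H_0.\tag{2.2}$$
Part (ii) describes local alternatives. For the diagonal class, its expansion is exact when $\mu_2=\dots=\mu_k$ and the entries of $\mu_1-\mu_2$ have equal size and arbitrary signs. If the spectra are bounded above and below, Chebyshev's inequality shows that it also holds when each entry is retained independently with probability $\pi$, where $\pi p\to\infty$.

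**Theorem 2.4.** *Suppose that Assumptions A–C hold and $N=o(n^2)$. Choose $m$ with $m/n\to0$ and $m^2/N\to\infty$. Then, under $\mathrm H_0$,*
$$\hat Z_n-T_n(W^*)/\sigma(W^*)\xrightarrow{P}0 .$$
*The same holds under the alternatives of Assumption D. If (2.2) holds, the test has asymptotic size $\vartheta$, and under Assumption D*
$$\mathbb P(\hat Z_n\ge z_\vartheta)-\Phi\{-z_\vartheta+\tau_n\operatorname{eff}(W^*)\}\to0 .$$

## 3. Examples

In both examples the populations have a common covariance matrix $\Sigma$.

*Example 1 (size of the gain).* Take the diagonal class, for which $H\propto\Sigma\circ\Sigma$. Let $\Sigma=\operatorname{diag}(I_{p/2},P)$, where $P$ is any correlation matrix whose rows have squared norm $a$. The oracle gives weight $1$ to the first half of the variables and $1/a$ to the second half. Hence
$$\frac{\operatorname{eff}(W^*)}{\operatorname{eff}(I_p)}=\frac{1+a}{2\sqrt a}.$$
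All variances equal one, so standardizing the variables recovers none of this gain. If $P$ is equicorrelated with a fixed correlation $\varrho>0$, the ratio is asymptotic to $\varrho\sqrt{p/8}$. It is about $5.07$ for $p=800$ and $\varrho=1/2$.

Theorem 2.1 attains the full gain whenever $p=o(n^2)$, even if $P$ is dense and has more than $n$ large eigenvalues. Since $\|P\|\le\sqrt{pa/2}$, Assumption D(i) holds whenever $a\to\infty$.

*Example 2 (the weights of Li et al.).* Add $A_{p+1}\propto\mathbf 1\mathbf 1^\top$ to the diagonal matrices. The class then consists of all $B+\alpha^2\mathbf 1\mathbf 1^\top$ with scalar $\alpha$. It includes the weights simulated by Li et al. (2024) and the identity matrix of Hu et al. (2017). A mean difference with $q$ equal nonzero entries in random positions corresponds to
$$\Theta\propto(p-q)I_p+(q-1)\mathbf 1\mathbf 1^\top.$$
Here $N=p+1$. So for $p=o(n^2)$ and every $\Sigma$, the estimated weight is asymptotically at least as efficient as every member of this family. If the oracle gives the rank-one term so much weight that Assumption D(i) fails, the null equivalence in Theorem 2.4 still holds, but the normal critical value need not be valid.

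## 4. Conclusions and discussions

The best nonnegative diagonal weights for the weighted $L_2$-norm test can be learned, without structural assumptions on the covariance matrices, exactly when $p=o(n^2)$. In that range a vanishing fraction of the sample is enough for the purpose.

Our lower bounds concern the choice of weights within the stated classes. They do not bound the power of arbitrary tests. Procedure II was designed for the proof: its constants are not optimized, and we have not studied it numerically. It would be useful to know whether simply maximizing $2|b|-b^\top\hat Hb$ attains the same rate, and what is lost when $\Theta$ must also be estimated.

## Appendix A. Proofs of main results

### A.1. Proof of Theorem 2.1

Constants in this subsection depend only on $\kappa$. Put $h_j=H_{jj}^{1/2}>0$. The entries of $H$ are nonnegative, so $\sum_jh_j^2b_j^2\le\|b\|_H^2$ for $b\ge0$. In particular $b^*$ exists. The Cauchy–Schwarz inequality and $2u_ju_{j'}\le u_j^2+u_{j'}^2$ give
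$$\sum_jh_jb_j\le\sqrt N\|b\|_H,\qquad\|b\circ u\|_H^2\le\sum_jb_j(Hb)_ju_j^2\qquad(b\ge0,\ u\in\mathbb R^N).\tag{A.1}$$

The optimality conditions are $Hb^*\ge\mathbf 1$, with equality on the support of $b^*$. With $d=J(b^*)$, they imply
$$d=|b^*|=\|b^*\|_H^2,\qquad b_j^*\le h_j^{-2},\qquad1\le d\min_jh_j^2\le N,\tag{A.2}$$
as in Proposition 2.1 of Diakonikolas et al. (2022). They also imply
$$|b|\le b^\top Hb^*\le\sqrt d\,\|b\|_H\qquad(b\ge0).\tag{A.3}$$
Thus $W_{b^*}$ is the oracle, and $\operatorname{eff}^2(W^*)=d$. Writing $\Delta(b)=d-J(b)$, we obtain
$$\operatorname{ARE}^2(W_b)=\frac{|b|^2}{d\|b\|_H^2}\ge1-\frac{\Delta(b)}d,\qquad\|b-b^*\|_H^2\le\Delta(b).\tag{A.4}$$

**Lemma A1.** *(a) For every $u\in\mathbb R^N$, $\mathbb E(u^\top v_1)^4\le\kappa^2\|u\|_H^4$.*

*(b) Fix $b,b'\ge0$ and a batch of size $r\ge2$. Put $g=b'^\top Hb$, $\hat g=b'^\top\hat Hb$ and $\rho=\kappa\|b\|_H\|b'\|_H/r$. Then $\mathbb E\hat g=g$ and $\operatorname{Var}\hat g\le4\rho(\rho+g)$. In particular, $\operatorname{Var}(b^\top\hat Hb)\le4\kappa^2\|b\|_H^4/r$.*

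*(c) Fix $b\ge0$ and put $g_j=(Hb)_j$. There are random variables $\zeta_j\ge0$ with $\mathbb E\zeta_j\le8\kappa h_j\|b\|_H/r$ such that*
$$g_j\le\mathbb EG_j\le g_j+\mathbb E\zeta_j,\qquad(G_j-g_j)^2\le(1+g_j+G_j)\zeta_j,$$
*and $g_j\le4\zeta_j$ whenever $G_j<g_j/2$.*

**Proof.** A sum of independent centered variables with kurtosis at most $\kappa\ge3$ has kurtosis at most $\kappa$. Hence $y_t=\Omega^{1/2}z_t$, where $z_t$ is isotropic on the range of $\Omega$ and $\mathbb E(u^\top z_t)^4\le\kappa\|u\|^4$. For any matrix $K$, the singular value decomposition and Minkowski's inequality give
$$\mathbb E(z_1^\top Kz_1)^2\le\kappa\|K\|_{S_1}^2.$$
Put $M_u=\Omega^{1/2}\widetilde W_u\Omega^{1/2}$, so that $\|M_u\|_F=\|u\|_H$. Then
$$\mathbb E(z_1^\top M_uz_2)^4\le\kappa\,\mathbb E(z_2^\top M_u^2z_2)^2\le\kappa^2\|u\|_H^4,$$
which is (a).

The statistic $\hat g$ is a U-statistic with kernel $(z_1^\top M_{b'}z_2)(z_1^\top M_bz_2)$ and mean $g$. By (a), the kernel has second moment at most $r^2\rho^2$. Its conditional mean given $z_1$ is $z_1^\top M_{b'}M_bz_1$. Both matrices are positive semidefinite, so Hölder's inequality gives
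$$\|M_{b'}M_b\|_{S_1}^2\le\|M_{b'}^{1/2}\|_{S_4}^2\,\|M_{b'}^{1/2}M_b^{1/2}\|_F^2\,\|M_b^{1/2}\|_{S_4}^2=\|b'\|_H\,g\,\|b\|_H .$$
The conditional mean therefore has second moment at most $r\rho g$. Hoeffding's variance formula yields
$$\operatorname{Var}\hat g\le\frac4r\,r\rho g+\frac4{r^2}\,r^2\rho^2,$$
which is (b).

For (c), take $b'=\mathbf e_j$ and put $\zeta_j=\min\{|\hat g-g|,(\hat g-g)^2/g\}$, omitting the second term if $g=0$. If $g\le\rho$, the first term has mean at most $\sqrt8\rho$. If $g>\rho$, the second has mean at most $8\rho$. If $\hat g<0$, then $\zeta_j=|\hat g-g|\ge-\hat g$, so $\hat g\le G_j\le\hat g+\zeta_j$ in all cases. The last two claims follow from $|G_j-g|\le|\hat g-g|$. $\square$

**Lemma A2.** *Procedure I satisfies $\mathbb E(1-\operatorname{ARE}^2)\le C_1N/m$.*

**Proof.** We may assume that $N/m$ is below a small constant. Put $m'=\lfloor m/2\rfloor$. We use the following theorem of Oliveira (2016). Let $v_t\in\mathbb R^N$ be i.i.d. with $\mathbb Ev_tv_t^\top=H$ and with the moment bound of Lemma A1(a). Then, with probability at least $1-\delta$,
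$$\check H\succeq\Big(1-C\kappa\sqrt{\{N+2\log(2/\delta)\}/m'}\Big)H,$$
where $C$ is absolute. Hence $\check H\succeq H/2$ with probability at least $1-1/m'$.

On this event a maximizer $\check b$ exists. Put $w=\check b-b^*$ and $a=(Hb^*-\mathbf 1)^\top w\ge0$, so that $\Delta(\check b)=\|w\|_H^2+2a$. Let $X=\|H^{-1/2}(\check H-H)b^*\|$, with the inverse taken on the range of $H$, which contains every $v_t$ almost surely. The optimality condition $(\check H\check b-\mathbf 1)^\top w\le0$ gives
$$\tfrac12\|w\|_H^2+a\le X\|w\|_H .$$
Thus $\Delta(\check b)\le4X^2$. Lemma A1(a) and the Cauchy–Schwarz inequality give $\mathbb EX^2\le\kappa^2Nd/m'$. Now apply (A.4). $\square$

**Lemma A3.** *Procedure II satisfies $\mathbb E(1-\operatorname{ARE}^2)\le C_1N^{1/4}m^{-1/2}$.*

**Proof.** We may assume that $\epsilon$ is below a small constant. Then $m=\sqrt N/\epsilon^2$ is large, and $r:=m_0/(4R)\asymp\sqrt N/\epsilon$. In Steps 2 and 3 we have $2^a\le2N^{1/4}$ and $4^\ell\le5N^{1/4}$. So every batch has at least two elements, and rounding reduces its size by at most a factor of two.

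*Step 1.* By Lemma A1(b), a single batch has $|\hat H_{jj}/h_j^2-1|>1/2$ with probability at most $1/4$. By Hoeffding's inequality,
$$h_j^2/2\le\hat h_j^2\le2h_j^2\quad\text{for all }j$$
except on an event of probability at most $N\exp(-\lfloor\sqrt{m_0}\rfloor/8)\le C\epsilon$. Condition on data of Step 1 outside this event.

By (A.2), some $D$ in the grid lies in $[d,2d]$, and we study its candidate. Rescaling the $y_t$ so that $H$ is multiplied by a constant divides $d$, $D$ and all iterates by that constant. We may therefore take $d=1$. Then
$$|b^0|\le2,\qquad\sum_jh_jb_j^0\le2\sqrt N,\qquad b_j^*/b_j^0\le2\cdot256^{\ell(j)}.\tag{A.5}$$
The second bound uses $b_j^0\le\sqrt{D/N}/\hat h_j$, and the third uses (A.2).

*Step 2.* The coordinates only decrease, so the first two bounds in (A.5) persist. Let $Q_{a+1}$ and $Q_a$ be the values of $\|b\|_H^2$ before and after stage $a$. Considering the cases $G_j\ge g_j/2$ and $G_j<g_j/2$ separately gives
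$$g_j(1+16^{-a}G_j)^{-2}\le16^a/2+4\zeta_j .$$
By (A.1), (A.5) and Lemma A1(c),
$$\mathbb EQ_a\le16^a+C\epsilon^22^a(\mathbb EQ_{a+1})^{1/2}.$$
Initially $\|b^0\|_H^2\le(\sum_jh_jb_j^0)^2\le4N$. For small $\epsilon$, downward induction gives $\mathbb EQ_a\le2\cdot16^a$ for all $a$.

Next, $\sum_jb_j^*g_j\le\|b\|_H$ and $\sum_jb_j^*h_j\le\sqrt N$. So at stage $a$,
$$\mathbb E\sum_jb_j^*\log(1+16^{-a}G_j)\le16^{-a}(1+C\epsilon^22^a)(\mathbb EQ_{a+1})^{1/2}\le C2^{-a}.$$
Summing over $a$, we conclude that
$$b^1\le b^0,\qquad\mathbb E\|b^1\|_H^2\le2,\qquad\mathbb E\sum_jb_j^*\log(b_j^0/b_j^1)\le C.\tag{A.6}$$

*Step 3.* The total size of the batches has mean at most $2Rr=m_0/2$ and variance at most $2Rr^2$. The data therefore run out with probability at most $1/(2R)\le\epsilon$. At this cost we may suppose that the supply of data is unlimited. Define
$$\Psi(b)=\sum_j2^{-\ell(j)}\Big\{b_j^*\log\frac{b_j^*}{b_j}-b_j^*+b_j\Big\}+\frac12\Delta(b)\ge0 .$$
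By (A.5) and (A.6), $\mathbb E\Psi(b^1)\le C$.

Consider one update from $b$ to $b^+$ at level $\ell$. Put $w=2^{-\ell}$ and $I_\ell=\{j:\ell(j)=\ell\}$. For $j\in I_\ell$ we have $b_j^+=b_j(1+u_j)$, where $u_j=(1-G_j)/(1+G_j)$. From (A.1) and $-\log(1+u_j)\le(G_j-1)/2$,
$$\Psi(b^+)-\Psi(b)\le\sum_{j\in I_\ell}\Big[wb_j^*\frac{G_j-1}2+b_j\Big\{wu_j+(g_j-1)u_j+\frac{1+g_j}2u_j^2\Big\}\Big].$$

Drop the index $j$, and put $\bar u=(1-g)/(1+g)$. The expression in braces equals
$$w\frac{1-g}2-(1-w)\frac{(1-g)^2}{2(1+g)}+w(u-\bar u)+\frac{1+g}2(u-\bar u)^2 .$$
Its second term is nonpositive. Moreover,
$$u-\bar u=\frac{2(g-G)}{(1+g)(1+G)}=\frac{2(g-G)}{(1+g)^2}+\frac{2(g-G)^2}{(1+g)^2(1+G)} .$$
By Lemma A1(c), the first form gives $\frac{1+g}2(u-\bar u)^2\le2\zeta$, and the second gives $\mathbb E(u-\bar u)\le2\mathbb E\zeta$. Hence
$$\mathbb E\{\Psi(b^+)-\Psi(b)\mid b,\ell\}\le-\frac w2\sum_{j\in I_\ell}(b_j-b_j^*)(g_j-1)+\frac{C4^\ell\|b\|_H}r\sum_{j\in I_\ell}h_j(b_j+b_j^*).\tag{A.7}$$

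For every $b'\ge0$ we have
$$\sum_{j\in I_\ell}h_jb_j'\le23\cdot16^{-\ell}\sqrt N\|b'\|_H .$$
For $\ell=0$ this follows from (A.1). For $\ell\ge1$ it follows from (A.3), because $h_j^2\le2\cdot256^{1-\ell}N$ on $I_\ell$.

Multiply (A.7) by $2^\ell$ and sum over $\ell$. Convexity gives $(b-b^*)^\top(Hb-\mathbf 1)\ge\Delta(b)/2$, and (A.4) gives $\|b\|_H\le1+\Delta(b)^{1/2}$. Therefore, for small $\epsilon$,
$$Z\,\mathbb E\{\Psi(b^+)-\Psi(b)\mid b\}\le-\tfrac14\Delta(b)+C\epsilon\{1+\Delta(b)\}\le-\tfrac18\Delta(b)+C\epsilon .$$
Sum this over the $RZ$ updates, and use $\Psi\ge0$ and the convexity of $\Delta$. The candidate $\bar b$ then satisfies
$$\mathbb E\Delta(\bar b)\le8\,\mathbb E\Psi(b^1)/R+C\epsilon\le C\epsilon .$$

*Step 4.* There are at most $\log_2N+4$ candidates. Let $\chi$ be the largest value of $|b^\top\hat Hb/\|b\|_H^2-1|$ among them. Lemma A1(b) gives
$$\mathbb E\chi\le C\{(\log_2N+4)/m\}^{1/2}\le C\epsilon.$$
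The selected candidate has squared ARE at least $\operatorname{ARE}^2(W_{\bar b})-2\chi$. Together with (A.4), this proves the lemma. $\square$

We can now finish the proof of the theorem. Note that $\psi(m,N)=\max(\psi_0,N/m^2)$. If $C_1\psi_0\le1/2$, the two lemmas give
$$\mathbb E\operatorname{ARE}^2\ge1-C_1\psi_0\ge(1+2C_1\psi_0)^{-1}.$$

Otherwise Procedure III uses $K\le1+CN/m^2$ groups. Let $d_I$ be the maximum of $J$ over vectors supported on the group $I$, and let $b_I^*$ be the restriction of $b^*$ to $I$. Since $H$ has nonnegative entries,
$$\sum_Id_I\ge\sum_IJ(b_I^*)\ge d.$$
Given $I$, the output has $\mathbb E\operatorname{eff}^2\ge d_I/2$. This follows from Lemma A3, and is trivial for a group of size one. Thus $\mathbb E\operatorname{ARE}^2\ge1/(2K)$. Since $\psi_0>1/(2C_1)$, we have $2K\le1+C\psi(m,N)$.

The last assertion follows from $\psi(m,N)\le(n/m)^2\psi(n,N)$. $\square$

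### A.2. Proof of Theorem 2.2

The data are $n$ independent $N(0,\Sigma)$ vectors, and $\sigma^2(B)$ is a fixed multiple of $Q=\operatorname{tr}(B\Sigma)^2$. We may assume $\hat B\neq0$. Below, $f_0,f_1,\dots$ are independent standard normal variables. The first construction follows Assouad's method; see Tsybakov (2009) for this method and the testing inequalities used.

*First construction.* Put $q=\lfloor p/2\rfloor$, $\lambda=q^{-1/4}$ and $\delta=\frac12\min(\lambda,n^{-1/2})$. Draw independent uniform signs $\xi_1,\dots,\xi_q$. Let each observation have coordinates
$$x_{j\pm}=f_j+(\delta\xi_j\pm\lambda)f_0,\qquad j=1,\dots,q.$$
If $p$ is odd, repeat one coordinate and merge the two weights it receives.

For weights $b_{j\pm}$, put $w_j=b_{j+}+b_{j-}$ and $z_j=-\xi_j(b_{j+}-b_{j-})$. Then $|z_j|\le w_j$. Normalize so that $\sum_jw_j=q$. In the basis $f_0,\dots,f_q$ one finds
$$Q=\sum_jw_j^2+2\sum_j(\delta w_j-\lambda z_j)^2+\Big\{q(\delta^2+\lambda^2)-2\lambda\delta\sum_jz_j\Big\}^2 .$$
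At $w_j\equiv1$ and $z_j\equiv z$, this equals $q\{1+\phi(z)\}$, where
$$\phi(z)=2(\delta-\lambda z)^2+q(\delta^2+\lambda^2-2\lambda\delta z)^2.$$
Since $\delta\le\lambda/2$ and $q\lambda^4=1$, we have $-\phi'(z)\ge\delta/\lambda-4\lambda^2z$ for $z\le1$.

Let $z^*$ minimize $\phi$ on $[-1,1]$, and put $\eta=-\phi'(z^*)$. Then
$$z^*>0,\qquad\eta\ge0,\qquad\eta(1-z^*)=0,\qquad\eta+4\lambda^2z^*\ge\delta/\lambda.\tag{A.8}$$
Also $Q^*:=q\{1+\phi(z^*)\}\le q\{1+\phi(0)\}\le4q$.

Expand the quadratic $Q$ about $w_j\equiv1$, $z_j\equiv z^*$. The linear term in $w$ vanishes because $\sum_jw_j=q$. By (A.8), the linear term in $z$ is $\eta\sum_j(z^*-z_j)=\eta\sum_j(w_j-z_j)$. Discard the second-order term arising from the last square, and use $2(s-t)^2\ge t^2-2s^2$ and $\delta\le1/2$. This gives
$$Q-Q^*\ge\sum_j\Big\{\tfrac12(w_j-1)^2+\lambda^2(z_j-z^*)^2+\eta(w_j-z_j)\Big\}.\tag{A.9}$$
All terms are nonnegative. So $Q^*$ is the minimum of $Q$, and $\operatorname{ARE}^2=Q^*/Q$.

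Suppose $z_j\le0$. If $w_j\le1/2$, the $j$th term of (A.9) is at least $1/8$. Otherwise it is at least $\lambda^2z^{*2}+\eta/2$. By (A.8), this is at least $\delta/(4\lambda)$ if $z^*=1$, and at least $q\delta^2/16$ if $\eta=0$. In every case the term is at least
$$\gamma:=\tfrac1{16}\min(q\delta^2,\delta/\lambda)\le\tfrac1{32}.$$
With $S=\#\{j:z_j\le0\}$, we obtain $1-\operatorname{ARE}^2\ge\gamma S/(5q)$.

An observation is equivalent to $(f_0,(f_j+\delta\xi_jf_0)_j)$. Two laws of the data that differ in one sign therefore have Kullback–Leibler divergence $2n\delta^2\le1/2$. By Pinsker's inequality, every guess of $\xi_j$ is wrong with probability at least $1/4$. Hence $\mathbb ES\ge q/4$, and for some choice of signs
$$1-\mathbb E\operatorname{ARE}^2\ge\gamma/20\ge c\min(p/n,\ p^{1/4}n^{-1/2},\ 1).\tag{A.10}$$

To make $\Sigma$ positive definite, add independent $N(0,sI_p)$ noise. This is a randomization of the data. As $s\to0$, it changes the ARE uniformly little on the compact set of normalized weights. So (A.10) persists with a smaller $c$.

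*Second construction.* Put $\delta^2=1/(4n)$. Let $\xi_1,\dots,\xi_p$ be independent and equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $x_j=f_j+\delta\xi_jf_0$. For $|b|=1$,
$$Q\ge\|b\|^2+\delta^4Y^2,\qquad Y=\sum_jb_j\xi_j^2 .$$

Condition on the data, the estimated $b$, and the vector $F\in\mathbb R^n$ of values of $f_0$. The $\xi_j$ remain independent. If $X_j$ is the $j$th data column, the posterior odds of $\xi_j\neq0$ are $e^{-\delta^2\|F\|^2/2}\cosh(\delta F^\top X_j)$. So $Y$ has conditional mean at least $\pi:=\frac12e^{-\delta^2\|F\|^2/2}$ and conditional variance at most $\|b\|^2/4$.

By Chebyshev's inequality, $Y<\pi/2$ has conditional probability at most $\|b\|^2/\pi^2$. Splitting on this event gives
$$\mathbb EQ^{-1}\le(1+4\delta^{-4})\,\mathbb E\pi^{-2}=4(1+4\delta^{-4})(1-2\delta^2)^{-n/2}\le Cn^2 .$$
With probability at least $1-4/p$, at least $p/4$ of the $\xi_j$ vanish. Equal weights on those coordinates give $Q\le4/p$. Hence, for some $\xi$,
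$$\mathbb E\operatorname{ARE}^2\le Cn^2/p.\tag{A.11}$$
Use (A.11) when $p/n^2$ exceeds a large constant, and (A.10) otherwise. $\square$

### A.3. Proof of Corollary 2.1

Sufficiency follows from Theorem 2.1. For necessity, pass to a subsequence on which $n^2/p$ is bounded. Let $\xi_j$ be Bernoulli$(1/2)$ and $\beta_j\sim N(0,I_p/p)$, all independent. Put
$$\Sigma=\operatorname{diag}(2-\xi_j)+(\xi_j\xi_{j'}\beta_j^\top\beta_{j'})_{j,j'}.$$
The matrix with rows $\beta_j^\top$ has norm tending to $2$ in probability. So $I_p\preceq\Sigma\preceq7I_p$ with probability tending to one. Rescale $H$ to equal $\Sigma\circ\Sigma$. By the Schur product theorem, $H\succeq I_p$.

Let $b_j^\circ=1/4$ if $\xi_j=0$, and $b_j^\circ=2/9$ if $\xi_j=1$. In the first case $(Hb^\circ)_j=1$. In the second case,
$$(Hb^\circ)_j=\tfrac29\Big\{(1+\|\beta_j\|^2)^2+\sum_{j'\ne j}\xi_{j'}(\beta_j^\top\beta_{j'})^2\Big\}\to\tfrac29\big(4+\tfrac12\big)=1$$
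in mean square. The inequality $J(b^*)\ge J(b^\circ)$ then gives
$$\|b^*-b^\circ\|\le2\|Hb^\circ-\mathbf 1\|=o_P(\sqrt p).$$
In particular $d/p\to17/72$ in probability.

Suppose that an estimator $\hat b$ has $\operatorname{ARE}\to1$ in probability. If it is scaled so that $|\hat b|=d$, then (A.4) gives
$$\|\hat b-b^*\|^2\le d(\operatorname{ARE}^{-2}-1)=o_P(p).$$
Hence $\|\hat b-b^\circ\|^2=o_P(p)$ also under the known scaling $|\hat b|=17p/72$. Thresholding $\hat b$ would then recover all but $o_P(p)$ of the $\xi_j$.

This is impossible. The $j$th data column can be generated as $\xi_jF\beta_j$ plus independent $N(0,(2-\xi_j)I_n)$ noise, where $F$ is an $n\times p$ standard normal matrix. Given $F$, the pairs formed by $\xi_j$ and the $j$th column are independent. That column is $N(0,I_n+FF^\top/p)$ if $\xi_j=1$, and $N(0,2I_n)$ otherwise.

Since $s-1-\log s\le(s-1)^2$ for $s\ge1/2$, the divergence of the first law from the second is at most $\|FF^\top/p-I_n\|_F^2/8$. This has mean $n(n+1)/(8p)$. By the Bretagnolle–Huber and Jensen inequalities, every guess of $\xi_j$ errs with probability at least $\frac14e^{-n(n+1)/(8p)}$, which is bounded away from zero. $\square$

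### A.4. Proof of Theorem 2.3

We may assume $\operatorname{tr}(\hat W\Theta)>0$.

(i) Use the first construction of Section A.2 with $\delta=\frac12\min(q^{-1/2},n^{-1/2})$. The constraint $|z_j|\le w_j$ is now absent. Let $z^*$ minimize $\phi$ over $\mathbb R$. Then (A.9) holds with $\eta=0$, and
$$\lambda z^*=\frac{\delta(1+q\delta^2+\sqrt q)}{1+2q\delta^2}\ge\tfrac23\delta\sqrt q .$$
The same argument applies with $\gamma=4q\delta^2/9\ge c\min(p/n,1)$.

(ii) Put $q=p-1$, and define $\delta$ and the signs $\xi_j$ as in (i). Use an orthonormal basis whose vector of index $0$ is $\mathbf 1/\sqrt p$. In that basis, let $x_0=f_0+\delta\sum_j\xi_jf_j$ and $x_j=f_j$ for $1\le j\le q$. Under the normalization $W_{00}=1$,
$$\operatorname{tr}(W\Sigma)^2\ge1+2\sum_j(W_{0j}+\delta\xi_j)^2\ge1+2\delta^2S,\qquad S=\#\{j:\xi_jW_{0j}\ge0\}.$$
The value $1$ is attained by $B=0$ and $\alpha=(1,-\delta\xi^\top)^\top$. Changing one sign again gives divergence $2n\delta^2$, so $\mathbb ES\ge q/4$. Since $2\delta^2S\le1/2$, we obtain $1-\mathbb E\operatorname{ARE}^2\ge q\delta^2/3$. $\square$

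### A.5. Proof of Theorem 2.4

Write $\hat W=\hat W_m$. Both standardized statistics are unchanged when their weights are rescaled, so we take $\sigma(\hat W)=\sigma(W^*)=1$. By (A.3) and Theorem 2.1,
$$\sigma^2(\hat W-W^*)\le2\{1-\operatorname{ARE}(\hat W)\}\xrightarrow{P}0.\tag{A.12}$$
Lemma A1(b), applied given $\hat W$, shows that $\hat\sigma\to1$ in probability.

Assume $\mathrm H_0$. The matrix $\hat W$ is independent of the observations in $T_n'$. By (2.1) and (A.12), $T_n'(\hat W)-T_n'(W^*)$ has conditional mean zero and conditional variance $o_P(1)$. Next, $T_n(W^*)$ is the conditional expectation of $T_n'(W^*)$ given the unordered samples. Therefore
$$\mathbb E\{T_n'(W^*)-T_n(W^*)\}^2=\operatorname{Var}T_n'(W^*)-\operatorname{Var}T_n(W^*)\to0,$$
because $m/n\to0$. This proves the first assertion.

Now assume Assumption D. Let $\mu$ stack the means, and let $\bar\varepsilon$ stack the sample means of the errors used in $T_n'$. With a superscript $0$ for statistics computed from the errors,
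$$T_n'(W)=T_n'^{\,0}(W)+\operatorname{tr}(W\Theta_\mu)+\sqrt2\,\mu^\top\widetilde W\bar\varepsilon .$$
Assumption D(ii) holds along every sequence, and hence uniformly over nonrandom $W$. Since $\hat W$ is independent of $\mu$,
$$\operatorname{tr}(\hat W\Theta_\mu)=\tau_n\operatorname{eff}(\hat W)+o_P(1)=\tau_n\operatorname{eff}(W^*)+o_P(1).$$

Put $M(W)=\Omega^{1/2}\widetilde W\Omega^{1/2}$. Given $\hat W$ and $\mu$, the linear term is centered, with variance at most $C\|M(\hat W)\|\operatorname{tr}(\hat W\Theta_\mu)$. By Assumption D(i) and (A.12),
$$\|M(\hat W)\|\le\sqrt2\,k\max_i\frac{\|W^{*1/2}\Sigma_iW^{*1/2}\|}{n_i}+\sigma(\hat W-W^*)=o_P(1).$$
The same decomposition applies to $T_n(W^*)$. Hence both $\hat Z_n$ and $T_n(W^*)$ equal
$$T_n^0(W^*)+\tau_n\operatorname{eff}(W^*)+o_P(1).$$
The statements on size and power follow from (2.2). $\square$
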